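# High-dimensional Linear IV with Fewer Instruments than Covariates: A Quasi-Polynomial Lower Bound & its Attainment using BRIDGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many endogenous covariates can be screened with $q$ instruments when each covariate loads on at most $r$ of them. I take $r\ge3$ fixed, bounded loadings, and up to $q^\sigma$ relevant covariates, and I require model selection consistency uniformly over the unknown support. With $p\ge q^{r/2+\epsilon}$ covariates, every estimator needs $\exp(c\log^2q)$ observations, whatever the first stage and even if it is known. The cause is that every real matrix of this shape has $q^\sigma$ columns that are linearly dependent up to an error $\exp(-c\log^2 q)$. For small $\sigma$, random first stages and well-conditioned instruments, two-stage BRIDGE shows that both the exponent $r/2$ and the order $\log^2q$ are sharp. It has the oracle property at polynomial sample sizes when $p\le q^{r/2-\epsilon}$. With continuously distributed loadings, it has this property at sample size $\exp(C\log^2q)$ when $p\le q^{r-1-\epsilon}$. Between the two thresholds the BRIDGE exponent must be $O(1/\log q)$. With random $\pm1$ loadings and $r\ge9$, two-stage LASSO fails at a strictly smaller power of $q$ than BRIDGE does.

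## 1 Introduction

Applications of instrumental variables can involve more candidate endogenous variables than instruments. A genetic study, for example, may have a long list of exposures, each of which responds to a handful of variants. The classical order condition then fails, but a sparse structural equation can still be identified. The researcher needs to know how long the list of candidates can be.

I consider the linear model
$$Y=X'\beta_0+u,\qquad X=\alpha'Z+v,$$
with $p$ covariates and $q$ instruments. At most $k$ entries of $\beta_0$ are non-zero, and so are at most $r$ entries of each column of $\alpha$. Two-stage BRIDGE regresses $Y$ on the fitted covariates with the penalty $\sum_j|b_j|^\gamma$, $0<\gamma<1$.

Kelekidou (2025) studies two-stage BRIDGE and adaptive LASSO in this model. The rate conditions there let $\log p$ grow like a power of the sample size $n$, and the simulations use up to 1000 covariates with 100 instruments. Having enough instruments is left as a high-level assumption. The selection theorem for BRIDGE with $p>n$ rests on partial orthogonality, a condition that refers to the unknown support. I ask how far such a guarantee can be extended if it has to hold for every support.

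**Related literature:** The theory of BRIDGE with exogenous covariates is due to Knight and Fu (2000) and Huang, Horowitz and Ma (2008). For IV models with two sparse stages, Lin, Feng and Li (2015), Zhu (2018) and Gold, Lederer and Tao (2020) obtain guarantees under eigenvalue conditions on the conditional means $\alpha'Z$. Pfister and Peters (2022) give graphical conditions under which a sparse effect is generically identified with $q<p$. My results show that generic identification can hold while no polynomial sample size is enough.

The closest mathematical results concern short linear dependencies among sparse vectors. Over a fixed finite field, the exponent $r/2$ goes back to Naor and Verstraëte (2008). Over $\mathbb F_2$, the full trade-off conjectured by Feige (2008) was proved by Bandeira et al. (2026) and by Schmidhuber and Hastings (2026). These statements do not extend to real loadings, which can avoid short exact dependencies until $p$ is nearly $q^{r-1}$.

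For real matrices, sparse columns are known to obstruct restricted isometry with constant distortion (Nachin, 2010; Nelson and Nguyen, 2013). Guruswami, Manohar and Mosheiff (2022) find polynomially small sparse singular values in random sparse matrices. Huang, Rudelson and Tikhomirov (2026) show that well-invertible column subsets are rare under conditions on the sparsity pattern. A polynomially small singular value can be offset by a polynomial sample size. I know of no earlier super-polynomial bound that holds for all real matrices at the exponent $r/2$.

**Contribution:** The main result is such a bound, of order $\exp(-c\log^2q)$, together with a matching example. The table gives the statistical consequences for $p=q^\theta$ and $k=q^\sigma$, where $\sigma>0$ is small enough given $\theta$ and the constants of the model. The negative statements hold for every first stage with bounded loadings. The positive ones hold for random first stages with continuously distributed loadings and well-conditioned instruments.

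| Number of covariates | Sample size for uniform selection | Attained by |
|---|---|---|
| $1<\theta<r/2$ | any $n\ge q$ is enough | BRIDGE with a small fixed $\gamma$ |
| $r/2<\theta<r-1$ | $\exp(\Theta(\log^2q))$ | BRIDGE with $\gamma\asymp1/\log q$ |
| $\theta>r-1$ | none is enough | not identified |

The last row is elementary and is included for completeness. I also prove two results on the choice of penalty for random first stages. In the middle row, an exponent $\gamma\gg1/\log q$ fails at every sample size. With $\pm1$ loadings and $r\ge 7$, every fixed $\gamma<1$ reaches $\theta=r/2$, whereas LASSO fails once $\theta>\lceil (r+2)/3\rceil$.

**Structure:** Section 2 sets up the model. Section 3 gives the lower bound, and Section 4 shows that BRIDGE attains it. Section 5 concerns the choice of $\gamma$, and Section 6 concludes. All proofs are in the Appendix.

## 2 Notation & Setup

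The researcher observes $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, where
$$\text{1st stage: } X_{ij}=Z_i'\alpha_j+v_{ij},\quad j=1,\dots,p,\qquad\qquad \text{2nd stage: } Y_i=X_i'\beta_0+u_i .$$
The $n\times q$ instrument matrix $Z$ is fixed, $\Sigma_z=Z'Z/n$, and $\alpha$ is the $q\times p$ matrix with columns $\alpha_j$. I assume $p\ge3$ and $1\le k\le q$.

For $g>0$, let $\|\delta\|_g^g=\sum_j|\delta_j|^g$. A vector is $m$-sparse if it has at most $m$ non-zero entries. The central quantity is
$$\kappa_m(\alpha)=\min\left\{\frac{\|\alpha\delta\|_1}{\|\delta\|_1}:\ \delta\neq0\text{ is $m$-sparse}\right\}.$$
Limits are taken as $q\to\infty$. The numbers $r\ge3$, $a_0,a_1,b_0,b_1$ and $\rho$ below are fixed. The letters $c$ and $C$ denote positive constants that depend only on fixed quantities.

### Assumptions

**A.1** The vectors $(u_i,v_{i1},\dots,v_{ip})$ are i.i.d., and each coordinate $w$ satisfies $Ee^{sw}\le e^{s^2}$ for all real $s$.

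**A.2** The diagonal entries of $\Sigma_z$ equal 1.

**A.3** Each $\alpha_j$ is $r$-sparse, with entries at most $a_1$ in absolute value.

**A.4** $\beta_0$ is $k$-sparse, and its non-zero entries have absolute values in $[b_0,b_1]$, where $b_1\ge2b_0>0$.

(A.1) makes the errors centered and sub-Gaussian, with arbitrary dependence between the stages. (A.2) is a normalization and permits $q>n$. (A.4) keeps the relevant coefficients away from zero, so the lower bound does not come from weak effects. Uniformity always refers to all coefficient vectors and error laws allowed by (A.1) and (A.4).

A fixed $r$ is natural in Kelekidou's setting, where the non-zero loadings are at least $a_0$ in absolute value. If the Gram matrix of the relevant instruments has smallest eigenvalue at least $\rho$, then $r$ such loadings give $\alpha_j'\Sigma_z\alpha_j\ge\rho a_0^2r$. Covariates with bounded second moments therefore have bounded $r$.

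## 3 A Lower Bound for $p>q^{r/2}$

The first result is deterministic.

**Theorem 3.1.** *Fix $\epsilon,\sigma\in(0,1)$. There is $c>0$ such that, for all large $q$, every $\alpha$ satisfying (A.3) with $p\ge q^{r/2+\epsilon}$ has*
$$\kappa_k(\alpha)\le\exp(-c\log^2q)\qquad\text{for all }k\ge q^\sigma .$$

Rounding the loadings to a grid and using a finite-alphabet argument gives only a polynomially small bound. A finer grid divides the columns into more classes, and the surplus $q^\epsilon$ pays only for a polynomially small mesh. The proof instead applies the rounding step to its own errors, of order $\log q$ times, while retaining almost all columns each time. Each round gains a power of $q$ in accuracy and multiplies the support size by a constant. The terms that cannot be cancelled lie in a subspace of small dimension, and linear algebra removes them at the end.

**Theorem 3.2.** *Fix $\epsilon,\sigma\in(0,1)$, and assume (A.2), (A.3) and $k\ge q^\sigma$. There is $c>0$ such that the following holds for all large $q$ and for every index $j$, with fewer than $q^{r/2+\epsilon}$ exceptions. There are two data generating processes with the given $Z$ and $\alpha$ and with Gaussian errors, both satisfying (A.1) and (A.4), such that*

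*i) $\beta_{0j}=0$ in the first and $|\beta_{0j}|=b_0$ in the second;*

*ii) the total variation distance between the two laws of the sample is at most $\sqrt n\exp(-c\log^2q)$.*

*In particular, if $p\ge q^{r/2+\epsilon}$ and $n\le\exp(c\log^2q)$, every estimator selects the wrong model with worst-case probability at least $1/2-o(1)$.*

With a polynomial sample size, then, at most $q^{r/2+o(1)}$ covariates admit a uniformly consistent test of relevance. The theorem applies to adaptive LASSO with any weights. It also excludes a uniformly zero-consistent initial estimator, since thresholding such an estimator would give a test.

If $q\le n$ and $k\ge n^\sigma$, one can add irrelevant instruments until $q=n$. Uniform selection consistency then requires $p\le n^{r/2+o(1)}$. This does not contradict results that assume partial orthogonality. It shows that their allowance for exponentially many covariates cannot hold for all supports of a single design.

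Exact non-identification is forced at a larger power of $q$, by a standard count in the spirit of Brown, Erdős and Sós (1973).

**Proposition 3.3.** *Fix $\epsilon>0$. There is $k_0$ such that, for all large $q$, (A.3) and $p\ge q^{r-1+\epsilon}$ imply $\kappa_{k_0}(\alpha)=0$. For $k\ge k_0$, two processes satisfying (A.1) and (A.4) then have different supports and the same law.*

## 4 BRIDGE for $p>q$

Let $\hat\alpha$ be the first-stage OLS estimate, with entries below $a_0/2$ in absolute value set to zero. Put $\hat D=Z\hat\alpha$. The BRIDGE estimator $\hat\beta$ is any global minimizer of
$$\tfrac12\|Y-\hat Db\|_2^2+\lambda_n\|b\|_\gamma^\gamma .$$
The oracle estimator $\hat\beta^{or}$ is the least squares fit of $Y$ on the columns of $\hat D$ in the support of $\beta_0$, with zeros elsewhere.

### Assumptions

**B.1** The smallest eigenvalue of $\Sigma_z$ is at least $\rho>0$.

**B.2** The non-zero entries of $\alpha$ are at least $a_0>0$ in absolute value.

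**B.3** For some $\Gamma\ge1$, $\|\delta\|_1\le\Gamma\|\alpha\delta\|_2$ whenever $\|\delta\|_\gamma^\gamma\le4\|\delta_S\|_\gamma^\gamma$ for a set $S$ of at most $k$ indices.

(B.1) implies $n\ge q$. Together with (B.2), it makes the first stage easy to estimate. (B.3) is a compatibility condition adapted to the BRIDGE penalty, and $\Gamma$ may grow with $q$.

**Theorem 4.1.** *Fix $\bar\gamma\in(0,1)$. There is $C$ with the following property. Assume (A.1–A.4) and (B.1–B.3), with $0<\gamma\le\bar\gamma$, $\lambda_n=n^{(1+\gamma)/4}$ and $n\ge(2k\Gamma\log p)^C$. Then, with probability at least $1-1/n$,*
$$\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta_0)\qquad\text{and}\qquad\sqrt n\,\|\hat\beta-\hat\beta^{or}\|_1\le n^{-(1-\bar\gamma)/8}.$$

The argument follows the usual pattern for concave penalties (Zhang and Zhang, 2012). I have not optimized $C$. What is needed here is that it stays bounded as $\gamma\to0$.

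It remains to verify (B.3). In a *random first stage*, the columns are independent and each support is a uniformly chosen set of $r$ rows. The loadings are i.i.d. from a fixed symmetric law on $\{a:a_0\le|a|\le a_1\}$. The matrix is drawn once and then held fixed.

**Theorem 4.2.** *Fix $\sigma\in(0,1)$ and $t\ge1$. Let $k\le q^\sigma$ and $p\le k(q/k)^t$, and let $\alpha$ be a random first stage. Each of the following holds with probability converging to 1.*

*i) If $\gamma\in(0,1)$ is fixed and $t<ra_0^\gamma/(a_0^\gamma+a_1^\gamma)$, then (B.3) holds with $\Gamma=Ck^{1/\gamma}$.*

*ii) If $t<r-1$ and the loadings have a bounded density, then $\kappa_{2k}(\alpha)\ge\exp(-C\log^2q)$. Moreover, (B.3) holds with $\Gamma=\exp(C\log^2q)$ for every $0<\gamma\le c/\log q$.*

These results give the first two rows of the table. If $1<\theta<r/2$, choose $t\in(\theta,r/2)$. Part (i) applies for small $\gamma$, and for every $\gamma<1$ when $a_0=a_1$. For small $\sigma$, we have $q^\theta\le k(q/k)^t$, and the sample size required by Theorem 4.1 is below $q$. Hence the exponent $r/2$ in Theorem 3.2 cannot be lowered.

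If $r/2<\theta<r-1-\sigma(r-2)$, part (ii) applies. The model is identified and BRIDGE succeeds with $\exp(C\log^2q)$ observations. Hence the order $\log^2q$ in Theorems 3.1 and 3.2 cannot be increased.

## 5 The Choice of $\gamma$

Kelekidou's simulations show little sensitivity to $\gamma$. Beyond $q^{r/2}$, however, the shrinking exponent in Theorem 4.2(ii) is necessary.

**Theorem 5.1.** *Fix $\epsilon,\sigma\in(0,1)$. Assume (A.2), (A.3), (B.1) and (B.2), with $q^{r/2+\epsilon}\le p\le q^r$, $k\ge q^\sigma$ and $\alpha\alpha'\succeq I_q$. There is $C$ such that, if $C/\log q\le\gamma\le1$, then for any sample sizes and any data-dependent $\lambda_n>0$,*
$$\sup P\left(\|\hat\beta-\beta_0\|_\infty>b_0/4\right)\ge1/2-o(1),$$
*where the supremum is over (A.1) and (A.4).*

A random first stage in this range satisfies $\alpha\alpha'\succeq I_q$ with probability converging to 1. Indeed, suppose independent positive semidefinite $q\times q$ matrices have norms at most $R$ and their sum has mean at least $\mu I_q$. Then the sum is at least $(\mu/2)I_q$ except with probability $qe^{-\mu/(8R)}$ (Tropp, 2012). Here one can take $R=ra_1^2$ and $\mu=pra_0^2/q$.

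Below $q^{r/2}$, there is a separation between $\gamma<1$ and $\gamma=1$.

**Theorem 5.2.** *Let $r\ge7$ and $t=\lceil(r+2)/3\rceil$, and fix $\epsilon>0$. Let $\alpha$ be a random first stage with $\pm1$ loadings and $q^{t+\epsilon}\le p\le q^r$. There is $k_0$ such that, with probability converging to 1 over $\alpha$, some $k_0$-sparse $\beta_0\in\{0,\pm b_0\}^p$ has the following property. Under (A.1), (A.2) and (B.1), with probability at least $1-1/n$, every two-stage LASSO solution, for every $\lambda_n>0$, satisfies $\|\hat\beta-\beta_0\|_\infty\ge b_0$.*

For $r=7$ and for $r\ge9$, we have $t<r/2$. For example, with $r=30$ and small $\sigma$, LASSO fails beyond $q^{11}$ covariates, while BRIDGE with $\gamma=0.99$ handles nearly $q^{15}$. The fraction $1/3$ parallels the sufficient condition of $2/3$ expansion for linear programming decoding in Feldman et al. (2007).

## 6 Conclusion

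With a bounded number $r$ of instruments per covariate and sparsity growing as a small power of $q$, the limit of identification is $q^{r-1}$ covariates. The limit of uniform model selection at polynomial sample sizes is $q^{r/2}$. Between them the necessary sample size is quasi-polynomial, and on random first stages BRIDGE with a shrinking exponent attains it up to the constant multiplying $\log^2 q$.

The results concern worst-case supports and global minimizers of the BRIDGE objective. For a given $\sigma$, I have not determined whether polynomial sample sizes suffice when $k(q/k)^{r/2}<p<q^{r/2}$. On the scale of exponents, this interval closes as $\sigma\to0$.

## Appendix

Until the end of the proof of Theorem 3.1, $u$ and $v$ denote vertices. A *half-edge* $(e,u)$ is an edge together with one of its ends.

Call a finite bipartite multigraph $(V,E)$ *decorated* if each vertex $u$ carries a subspace $H_u\subseteq\mathbb R^q$ of dimension at most $r$, and each half-edge carries a vector $x_{e,u}\in H_u$ with $\|x_{e,u}\|_1\le r$. For an edge $e$ with left end $u$ and right end $v$, put $a_e=x_{e,u}-x_{e,v}$.

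**Lemma 1.** *Fix $\nu,\tau>0$. There is $c>0$ such that the following holds for all large $q$. Let a decorated graph satisfy $0<|V|\le2q^r$ and $|E|\ge\Delta|V|^{1+\nu}$, with $\Delta\ge1$. Then there are*

- *a non-empty subgraph $(V',E')$ with $|E'|\ge\Delta|V'|/2$,*
- *a subspace $W\subseteq\mathbb R^q$ with $\dim W\le q^\tau$, and*
- *sets $F(u)\subseteq E$, $u\in V'$, with $|F(u)|\le q^\tau$,*

*such that, for every half-edge $(e,u)$ of $E'$, the vector $x_{e,u}$ is within $\ell_1$ distance $\exp(-c\log^2q)$ of $W+\operatorname{span}\{a_f:f\in F(u)\}$.*

**Proof:** Choose an integer $R\ge1$ with $(r+1)(1+\nu)^{-R}\le\tau/2$. Set
$$T=r(2R+1),\qquad L=\Big\lfloor\frac{\tau\log q}{2\log T}\Big\rfloor,\qquad \eta=q^{-\tau/(4r(1+1/\nu))},\qquad Q=(3/\eta)^r .$$
Then $T^L\le q^{\tau/2}$ and $Q^{1+1/\nu}=O(q^{\tau/4})$.

Write $E(U)$ for the edges with both ends in $U$. As is standard in extremal graph theory, let $V'$ maximize $|E(U)|/|U|^{1+\nu}$. Put $N=|V'|$, $E_0=E(V')$ and $M=|E_0|$. Then $M\ge\Delta N$ and
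$$|E(U)|\le M(|U|/N)^{1+\nu}\qquad\text{for all }U\subseteq V'.\tag{1}$$
I construct $E_0\supseteq E_1\supseteq\dots\supseteq E_L$. Steps 1–3 describe round $i$.

*Step 1: splitting the vertices.* At each $u$, consider the vectors $x_{e,u}$ with $e\in E_{i-1}$. Choose among them a basis of their span with maximal volume. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ in that basis.

Partition the coordinate cube into at most $Q$ cells of side at most $\eta$. Replace $u$ by one *node* for each cell, and attach each half-edge to the node of its cell. The resulting split graph has edge set $E_{i-1}$ and at most $QN$ nodes. Two vectors attached to the same node differ by a combination of at most $r$ basis vectors, with coefficients at most $\eta$ in absolute value.

Repeatedly delete any node of degree less than $M/(2LQN)$, together with its edges. Let $E_i$ be the set of surviving edges. At most $M/(2L)$ edges are lost, so $|E_i|\ge M/2$ in every round.

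*Step 2: few centers.* In the surviving split graph, let $\mathcal N_s$ be the ball of radius $s$ about any node, and put $z_s=|\mathcal N_s|/N$. At least $z_sM/(4LQ)$ edges meet $\mathcal N_s$, and they all have both ends in $\mathcal N_{s+1}$. The nodes of $\mathcal N_{s+1}$ come from at most $z_{s+1}N$ vertices. Hence (1) gives
$$z_{s+1}^{1+\nu}\ge z_s/(4LQ).$$
Since $z_0=1/N$, induction gives $z_s\ge(4LQ)^{-1/\nu}N^{-(1+\nu)^{-s}}$. As $N\le q^{r+1}$, it follows that $z_R\ge(4LQ)^{-1/\nu}q^{-\tau/2}$.

Take a maximal set of nodes at pairwise distance greater than $2R$, and call them centers. Their balls of radius $R$ are disjoint, so there are at most $Q(4LQ)^{1/\nu}q^{\tau/2}$ centers. Every surviving node is within distance $2R$ of a center.

At each center choose one attached vector. Let $W$ be the span of the vectors chosen in all $L$ rounds. Then $\dim W\le q^{3\tau/4+o(1)}\le q^\tau$.

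*Step 3: moving a vector to a center.* For each surviving node, fix a path of length $\ell\le2R$ to a center. Let its edges be $f_1,\dots,f_\ell$, and let its nodes come from the vertices $u_0,\dots,u_\ell$. Let $w\in W$ be the vector chosen at the center. Any vector $x$ attached to the initial node satisfies
$$x=(x-x_{f_1,u_0})+(x_{f_1,u_0}-x_{f_1,u_1})+(x_{f_1,u_1}-x_{f_2,u_1})+\dots+(x_{f_\ell,u_\ell}-w)+w .$$
For $\ell=0$ this reads $x=(x-w)+w$. The brackets alternate between differences at a single node and vectors $\pm a_{f_s}$. By Step 1,
$$x=w+\sum_{s=1}^{\ell}\pm a_{f_s}+\sum_{(f,v)\in\mathcal H}c_{f,v}\,x_{f,v},\qquad |c_{f,v}|\le\eta,\tag{2}$$
where $\mathcal H$ is a list of at most $T$ half-edges of $E_{i-1}$. The path and the list depend only on the initial node.

*Step 4: iteration.* Put $E'=E_L$. Apply (2) with $i=L$ to a half-edge of $E'$. Apply it with $i=L-1$ to each term of the last sum, and continue down to $i=1$. The final remainder has $\ell_1$ norm at most
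$$r(T\eta)^L\le\exp(-c\log^2q).$$
The paths used contain at most $2R(1+T+\dots+T^{L-1})\le T^L$ edges, and these depend only on the initial node in round $L$. Let $F(u)$ be the union of these edge sets over the nodes that come from $u$. Then $|F(u)|\le QT^L\le q^\tau$. ∎

The next lemma turns a matrix into a graph. Splitting supports in half, and pairing columns that share a row when $r$ is odd, are familiar from the finite-field problem (Naor and Verstraëte, 2008; Feige, 2008).

**Lemma 2.** *Assume (A.3) with $a_1=1$, and $p\ge q^{r/2+\epsilon}$ with $\epsilon\in(0,1)$. For large $q$ there is a decorated graph with $0<|V|\le2q^r$ and $|E|\ge q^{\epsilon/2}|V|/8$ that has the following properties. Each edge $e$ has a label $j(e)\in\{1,\dots,p\}$, and $a_e=\alpha\iota_e$ for a 2-sparse vector $\iota_e$ whose entry at $j(e)$ is 1. Edges with a common end have different labels.*

**Proof:** Enlarge each column support to exactly $r$ rows, and put $d=\lfloor r/2\rfloor$. Write $\alpha_j|_U$ for $\alpha_j$ with the entries outside $U$ set to zero.

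*Even $r$.* Split the support of column $j$ into two $d$-sets $U_j,U_j'$. Represent $j$ by an edge from the left vertex $U_j$ to the right vertex $U_j'$. Give it the label $j$ and the half-edge vectors $\alpha_j|_{U_j}$ and $-\alpha_j|_{U_j'}$. The vertex spaces are the corresponding coordinate subspaces. There are $p$ edges and at most $2q^d$ vertices.

*Odd $r$.* Split the support into two $d$-sets $U_j,U_j'$ and one row $h_j$. Call $(U_j,h_j)$ and $(U_j',h_j)$ the left and right keys of $j$. Let $J_0$ be a maximal set of columns with distinct left keys and distinct right keys.

Suppose first that $|J_0|<q^{(r+\epsilon)/2}$. By maximality, every column shares its left key or its right key with a member of $J_0$. By symmetry, assume that at least $p/2$ columns share their left key. Represent these as in the even case, with the parts $U_j\cup\{h_j\}$ and $U_j'$. There are at most $|J_0|+q^d\le2q^{(r+\epsilon)/2}$ vertices, as required.

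Suppose instead that $|J_0|\ge q^{(r+\epsilon)/2}$. Create one edge for each pair of distinct columns in $J_0$ with the same row $h_j=h$. Order the pair as $(j,l)$ with $|\alpha_{hj}|\le|\alpha_{hl}|$, and choose $s\in[-1,1]$ with $\alpha_{hj}=s\alpha_{hl}$. The edge has label $j$ and joins $(U_j,U_l)$ to $(U_j',U_l')$. Its half-edge vectors are
$$\alpha_j|_{U_j}-s\,\alpha_l|_{U_l}\qquad\text{and}\qquad-\alpha_j|_{U_j'}+s\,\alpha_l|_{U_l'} .$$
They have norm at most $2d$ and lie in coordinate subspaces of dimension at most $2d$ determined by the vertices. Also $a_e=\alpha_j-s\alpha_l$.

One end of the edge and its label determine a key of $l$, and therefore determine $l$. So the labels at a vertex are distinct. There are at most $2q^{2d}$ vertices. By convexity, there are at least $(|J_0|^2/q-|J_0|)/2\ge q^{2d+\epsilon}/4$ edges. ∎

**Proof of Theorem 3.1**

By scaling, assume $a_1=1$. Take the graph of Lemma 2, and set
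$$\nu=\epsilon/(8r),\qquad\tau=\min\{\epsilon/12,\sigma/3\},\qquad\Delta=q^{3\tau}.$$
Since $|V|^\nu\le2q^{\epsilon/8}$ and $\Delta\le q^{\epsilon/4}$, Lemma 1 applies for large $q$. Write $\zeta=\exp(-c\log^2q)$ for its error bound.

Let $J(u)$ be the union of the supports of $\iota_f$ over $f\in F(u)$, so that $|J(u)|\le2q^\tau$. Call an edge $e\in E'$ with ends $u,v$ *good* if $j(e)\notin J(u)\cup J(v)$. Labels at a vertex are distinct, so at most $2q^\tau|V'|$ edges fail to be good. Hence some vertex meets a set $\mathcal G$ of at least $\Delta/4$ good edges, and their labels are distinct.

For $e\in\mathcal G$, apply Lemma 1 at both ends and subtract. This gives $w_e\in W$ and
$$\delta^e=\iota_e-\sum_{f\in F(u)\cup F(v)}c_f\iota_f\qquad\text{with}\qquad\|\alpha\delta^e-w_e\|_1\le2\zeta .$$
The vector $\delta^e$ is $5q^\tau$-sparse, and $\delta^e_{j(e)}=1$ because $e$ is good.

Say that distinct $e,e'\in\mathcal G$ conflict if $\delta^e_{j(e')}\ne0$ or $\delta^{e'}_{j(e)}\ne0$. The conflict graph has average degree at most $10q^\tau$. By Turán's theorem, it has an independent set of size at least $|\mathcal G|/(10q^\tau+1)\ge q^{2\tau}/44$. Choose $\dim W+1$ edges from this set.

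Their vectors $w_e$ are linearly dependent, so $\sum_es_ew_e=0$ for some coefficients with $\sum_e|s_e|=1$. Put $\delta=\sum_es_e\delta^e$. There are no conflicts, so $\delta_{j(e)}=s_e$ and $\|\delta\|_1\ge1$. On the other hand, $\|\alpha\delta\|_1\le2\zeta$. Finally, $\delta$ has at most $5q^\tau(q^\tau+1)\le q^{\sigma}$ non-zero entries. Decreasing $c$ completes the proof. ∎

**Proof of Theorem 3.2**

Let $c$ be half the constant of Theorem 3.1. Call $j$ *weak* if some $k$-sparse $\delta$ satisfies
$$|\delta_j|=\|\delta\|_\infty=b_0,\qquad\|\alpha\delta\|_1\le\exp(-c\log^2q).\tag{3}$$
Suppose that at least $q^{r/2+\epsilon}$ indices are not weak. Apply Theorem 3.1 to those columns, and rescale the resulting vector to have largest entry $b_0$ in absolute value. Its $\ell_1$ norm is at most $qb_0$, so (3) holds at one of these indices. This is a contradiction.

For a weak $j$, define
$$\beta_j=0,\qquad\beta_l=b_0\operatorname{sgn}(\delta_l)\ \ (l\ne j),\qquad\beta^*=\beta+\delta .\tag{4}$$
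Both vectors satisfy (A.4), and $|\beta_j^*|=b_0$.

Let $v_i\sim N(0,(I+\delta\delta')^{-1})$ and $\varepsilon_i\sim N(0,1)$ be independent. The first process has coefficient $\beta$ and $u_i=\varepsilon_i$. The second has coefficient $\beta^*$ and $u_i=\varepsilon_i-v_i'\delta$. Since $\delta'(I+\delta\delta')^{-1}\delta<1$, all error variances are at most 2, so (A.1) holds.

The covariates have the same law under both processes. Given the covariates, the $Y_i$ are independent normals with variance 1. Their means are $X_i'\beta$ under the first process and $X_i'\beta+Z_i'\alpha\delta$ under the second. By (A.2), the Kullback–Leibler divergence is
$$\tfrac12\|Z\alpha\delta\|_2^2\le\tfrac n2\|\alpha\delta\|_1^2 .$$
Pinsker's inequality gives (ii). The two error probabilities of any test sum to at least one minus the total variation distance, which gives the last claim. ∎

**Proof of Proposition 3.3**

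Enlarge the supports to size $r$, and assign to each column an $(r-2)$-subset of its support. Some subset is assigned to at least $q^{1+\epsilon}$ columns. Their remaining pairs of rows form a multigraph on at most $q$ vertices, which has a subgraph of minimum degree at least $q^\epsilon$.

Grow balls about a vertex of this subgraph. For some $s\le2/\epsilon$, we have $|\mathcal N_{s+1}|\le q^{\epsilon/2}|\mathcal N_s|$. Then $\mathcal N_{s+1}$ spans at least $q^{\epsilon/2}|\mathcal N_{s+1}|/2$ edges, so at least $r$ of them lie outside a breadth-first spanning tree.

Take $r$ such edges and the tree paths from their ends to the root. This graph has a bounded number $m$ of vertices and $m-1+r$ edges. The corresponding columns are supported on $m+r-2$ rows, so they are dependent. For a null vector $\delta$, the two processes in the preceding proof have the same law. ∎

**Lemma 3.** *Assume (A.1–A.3), (B.1) and (B.2), and put $\psi_n=\sqrt{\log(np)/n}$. If $\psi_n\le c$, there is an event $\mathcal E$ of probability at least $1-1/n$ on which $\hat\alpha$ and $\alpha$ have the same support and $\max_{h,j}|\hat\alpha_{hj}-\alpha_{hj}|\le C\psi_n\le a_1$. Under (A.4), the residual $\xi=Y-\hat D\beta_0$ satisfies $\|Z'\xi/n\|_\infty\le Ck\psi_n$ on $\mathcal E$.*

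**Proof:** Let $v^{(j)}$ be the vector of errors in equation $j$ of the first stage. The entries of $(Z'Z)^{-1}Z'v^{(j)}$, $Z'v^{(j)}/n$ and $Z'u/n$ are sub-Gaussian with variance proxy $C/n$. There are at most $3np$ of them. By a union bound, all are at most $C\psi_n$ in absolute value with probability at least $1-1/n$. When $C\psi_n<a_0/2$, thresholding recovers the support.

The last claim follows from
$$\xi=u+\sum_j\beta_{0j}v^{(j)}+Z(\alpha-\hat\alpha)\beta_0,$$
because the entries of $\Sigma_z$ are bounded by 1 and $\|(\alpha-\hat\alpha)\beta_0\|_1\le Ck\psi_n$. ∎

**Proof of Theorem 4.1**

Put $\phi=(1-\bar\gamma)/8$, $\lambda=\lambda_n/n$ and $\mu=\lambda^{1/(2-\gamma)}$. Let $w=Ck\psi_n$ be the bound in Lemma 3. Direct calculation gives $\lambda\le n^{-1/2-2\phi}$ and $\mu\ge n^{-1/2+\phi}$.

Taking the exponent in the theorem large makes $n$ as large as needed and ensures $k\Gamma\log p\le n^{\phi/4}$. In this proof $o(\cdot)$ refers to $n\to\infty$, uniformly in the other parameters. We have
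$$\Gamma(w+\lambda)=o(\mu),\qquad k\Gamma^2\lambda=o(n^{-1/2-\phi}),\qquad\Gamma\psi_n=o(1).\tag{5}$$
Work on $\mathcal E$, and let $S$ be the support of $\beta_0$. Since $\|(\hat\alpha-\alpha)\delta\|_2\le C\psi_n\|\delta\|_1$, (B.3) gives
$$\|\delta\|_1\le2\Gamma\|\hat\alpha\delta\|_2\qquad\text{whenever }\|\delta\|_\gamma^\gamma\le4\|\delta_S\|_\gamma^\gamma .\tag{6}$$

*Consistency.* Put $\delta=\hat\beta-\beta_0$ and $y=\hat\alpha\delta$. Comparing the objective at $\hat\beta$ and $\beta_0$ gives
$$\frac\rho2\|y\|_2^2+\lambda\|\delta_{S^c}\|_\gamma^\gamma\le w\|y\|_1+\lambda\sum_{j\in S}\big(|\beta_{0j}|^\gamma-|\hat\beta_j|^\gamma\big).\tag{7}$$
For $x\ge0$ we have $wx\le\rho x^2/4+w(4w/\rho)^{1-\gamma}x^\gamma$, as is seen by separating $x\ge4w/\rho$ from $x<4w/\rho$. Column sparsity gives $\|y\|_\gamma^\gamma\le r(2a_1)^\gamma\|\delta\|_\gamma^\gamma$. By (5), $w^{2-\gamma}=o(\lambda)$. Therefore
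$$w\|y\|_1\le\frac\rho4\|y\|_2^2+\frac\lambda2\|\delta\|_\gamma^\gamma .$$
The sum in (7) is at most $\|\delta_S\|_\gamma^\gamma$, so
$$\frac\rho4\|y\|_2^2+\frac\lambda2\|\delta\|_\gamma^\gamma\le2\lambda\|\delta_S\|_\gamma^\gamma\le2\lambda k\|\delta\|_1^\gamma .$$
Thus (6) applies, and $\|\delta\|_1^{2-\gamma}\le Ck\Gamma^2\lambda=o(1)$. On $S$ the signs are therefore correct, and $|\hat\beta_j|\ge b_0/2$.

*No false selections.* The function $x^\gamma$ is Lipschitz on $[b_0/2,\infty)$, uniformly in $\gamma$. The right side of (7) is thus at most $C(w+\lambda)\|\delta\|_1\le C\Gamma(w+\lambda)\|y\|_2$. Completing the square gives
$$\lambda\|\hat\beta_{S^c}\|_\gamma^\gamma\le C\Gamma^2(w+\lambda)^2=o(\mu^2).\tag{8}$$

Non-zero coordinates of a BRIDGE solution cannot be small (compare Chen, Xu and Ye, 2010). Suppose $\hat\beta_j\ne0$. By the first-order condition, setting this coordinate to zero changes the objective, divided by $n$, by
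$$\tfrac12(\hat\alpha_j'\Sigma_z\hat\alpha_j)\hat\beta_j^2-(1-\gamma)\lambda|\hat\beta_j|^\gamma .$$
This change is non-negative, and $\hat\alpha_j'\Sigma_z\hat\alpha_j\le(2ra_1)^2$. Hence $|\hat\beta_j|^{2-\gamma}\ge c\lambda$, and so $\lambda|\hat\beta_j|^\gamma\ge c\mu^2$. By (8), $j\in S$.

*Oracle equivalence.* By (6) and (B.1), the columns of $\hat D$ in $S$ are linearly independent. The vector $h=\hat\beta-\hat\beta^{or}$ is supported on $S$. Subtracting the two first-order conditions and multiplying by $h$ gives $\rho\|\hat\alpha h\|_2^2\le C\lambda\|h\|_1$. Then (6) and (5) give $\|h\|_1\le C\Gamma^2\lambda\le n^{-1/2-\phi}$. ∎

The next lemma adapts the argument by which concave penalties compensate for poor conditioning (Chartrand and Staneva, 2008; Foucart and Lai, 2009).

**Lemma 4.** *Assume (A.3). Let $0<\gamma<g\le1$ and $0<K\le ra_1^g$, and let $m$ be a positive integer. Suppose that $\|\alpha\delta\|_g^g\ge K\|\delta\|_g^g$ for all $m$-sparse $\delta$, and that $(4k/m)^{g/\gamma-1}\le K/(16ra_1^g)$. Then (B.3) holds with $\Gamma=\max\{1,(2rm/K)^{1/g}\}$.*

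**Proof:** Let $\delta$ be as in (B.3). Hölder's inequality gives $\|\delta\|_\gamma^\gamma\le4k^{1-\gamma/g}\|\delta\|_g^\gamma$. Let $H$ index the $m$ largest entries in absolute value, or all entries if $p\le m$. Outside $H$ we have $|\delta_j|^\gamma\le\|\delta\|_\gamma^\gamma/m$. Hence
$$\|\delta_{H^c}\|_g^g\le m^{1-g/\gamma}\|\delta\|_\gamma^g\le4(4k/m)^{g/\gamma-1}\|\delta\|_g^g\le\frac{K}{4ra_1^g}\|\delta\|_g^g .$$
The columns in $H$ meet at most $rm$ rows. Summing $|(\alpha\delta)_h|^g$ over those rows gives
$$rm\|\alpha\delta\|_2^g\ge K\|\delta_H\|_g^g-ra_1^g\|\delta_{H^c}\|_g^g\ge\frac K2\|\delta\|_g^g\ge\frac K2\|\delta\|_1^g .\qquad∎$$

**Proof of Theorem 4.2**

*Expansion.* Choose $t'>t$ satisfying the same strict upper bound as $t$. Let $m_0=\lfloor kq^\omega\rfloor$, where $0<\omega<1-\sigma$ and $\omega(t'-1)<(1-\sigma)(t'-t)$.

Reveal the supports of $\ell\le m_0$ given columns one row at a time. Each draw repeats an earlier row with conditional probability at most $2r\ell/q$. The probability that some set of $\ell\le m_0$ columns meets fewer than $(r-t')\ell$ rows is therefore at most
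$$\sum_{\ell=1}^{m_0}\Big[\frac{ep}{\ell}\,2^r\Big(\frac{2r\ell}q\Big)^{t'}\Big]^\ell\le\sum_{\ell\ge1}\Big[C(k/q)^{t'-t}q^{\omega(t'-1)}\Big]^\ell\to0 .$$
Condition on supports for which no such set exists.

Order any $\ell\le m_0$ columns, and let $n_i$ count the rows first met by the $i$-th column. Then $n_1+\dots+n_i\ge(r-t')i$ for every $i$. Summation by parts gives
$$\sum_in_ix_i\ge(r-t')\sum_ix_i\qquad\text{for }x_1\ge\dots\ge x_\ell\ge0.\tag{9}$$

*Part (i).* This step follows Berinde et al. (2008). By continuity, choose $g\in(\gamma,1]$ with $K=(r-t')a_0^g-t'a_1^g>0$. For an $m_0$-sparse $\delta$, order its support by decreasing $|\delta_j|$. In each row, separate the first column from the others and use subadditivity of $x^g$. By (9),
$$\|\alpha\delta\|_g^g\ge\sum_i\big(n_ia_0^g-(r-n_i)a_1^g\big)|\delta_i|^g\ge K\|\delta\|_g^g .$$
Apply Lemma 4 with $m$ a sufficiently large constant multiple of $k$. This gives $\Gamma\le Ck^{1/g}\le Ck^{1/\gamma}$.

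*Part (ii).* Combining expansion with small-ball bounds is standard for sparse random matrices; see, for example, Basak and Rudelson (2017). Put $\chi=r-t'-1>0$, and let $A$ be a large fixed integer.

I claim that, with probability converging to 1, $\|\alpha z\|_\infty>2a_1q$ for every integer vector $z$ that has $\ell\in[1,m_0]$ non-zero entries and satisfies
$$\Pi(z):=\prod_{z_j\ne0}|z_j|\ge q^{A\ell}.$$
Fix such a $z$, and order its support by decreasing $|z_j|$. The entries of $\alpha z$ are independent. In a row first met by column $j$, the bounded density gives $P(|(\alpha z)_h|\le2a_1q)\le Cq/|z_j|$. Applying (9) to the numbers $\log|z_j|$,
$$P(\|\alpha z\|_\infty\le2a_1q)\le(Cq)^{r\ell}\,\Pi(z)^{-1-\chi}\le(Cq)^{r\ell}q^{-A\chi\ell/2}\,\Pi(z)^{-1-\chi/2}.$$
The series $\sum_{s\ge1}s^{-1-\chi/2}$ converges, so the sum over all $z$ is at most $\sum_{\ell\ge1}(Cpq^{r-A\chi/2})^\ell$. Since $p\le q^r$, this tends to zero for large $A$, which proves the claim.

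Now let $\delta$ be $m_0$-sparse with $\|\delta\|_\infty=1$. Put $\ell_i=\#\{j:|\delta_j|\ge q^{-2Ai}\}$. Since $1\le\ell_0\le\ell_i\le q$, some $i$ with $1\le i\le1+\log_2q$ has $\ell_i\le2\ell_{i-1}$.

Round $q^{2Ai}\delta$ toward zero to obtain an integer vector $z$. It has $\ell_i$ non-zero entries, and at least half of them are at least $q^{2A}$ in absolute value. The claim therefore applies to $z$. Rounding changes each entry of the image by at most $a_1m_0\le a_1q$, so
$$\|\alpha\delta\|_1\ge a_1q^{1-2Ai}\ge a_1q^{-2Ai}\|\delta\|_1 .$$
Thus $\kappa_{m_0}(\alpha)\ge\exp(-C\log^2q)$, and $m_0\ge2k$.

Finally, $4k/m_0\le q^{-\omega/2}$ for large $q$. Lemma 4 applies with $g=1$ and $m=m_0$ whenever $\gamma\le c/\log q$. ∎

**Proof of Theorem 5.1**

Take $j$, $\delta$, $\beta$, $\beta^*$ and $c$ from (3) and (4). If $n\le\exp(c\log^2q)$, Theorem 3.2 gives the conclusion for every estimator, because $|\beta_j^*-\beta_j|=b_0$.

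Otherwise, take $\beta_0=\beta^*$ and work on $\mathcal E$. The Frobenius norm of $\hat\alpha-\alpha$ is at most $C\sqrt p\,\psi_n\le\exp(-\frac c3\log^2q)$. Hence all $q$ singular values of $\hat\alpha$ are at least $1/2$. By (3), the minimum-norm solution $\delta^\circ$ of $\hat\alpha\delta^\circ=\hat\alpha\delta$ satisfies $\|\delta^\circ\|_2\le\exp(-\frac c4\log^2q)$. For $\gamma\ge8r/(c\log q)$, it follows that
$$\|\delta^\circ\|_\gamma\le p^{1/\gamma}\|\delta^\circ\|_2\le\exp(-\tfrac c8\log^2q).$$

Suppose $\|\hat\beta-\beta^*\|_\infty\le b_0/4$. Then $s=\hat\beta_j/\delta_j$ lies in $[3/4,5/4]$. For every other $l$ in the support of $\delta$, the entry $\hat\beta_l$ has the sign of $\delta_l$, and $|\hat\beta_l|\ge3b_0/4+|\delta_l|\ge s|\delta_l|$. Subtracting $s\delta$ therefore sets coordinate $j$ to zero and increases no other coordinate in absolute value. Hence
$$\|\hat\beta-s\delta+s\delta^\circ\|_\gamma^\gamma\le\|\hat\beta\|_\gamma^\gamma-(sb_0)^\gamma+(s\|\delta^\circ\|_\gamma)^\gamma<\|\hat\beta\|_\gamma^\gamma .$$
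This vector has the same fitted values as $\hat\beta$, contradicting optimality. So $\|\hat\beta-\beta^*\|_\infty>b_0/4$ on $\mathcal E$. ∎

**Proof of Theorem 5.2**

For $r\ge7$ we have $t\ge3$ and $0\le r-2t\le t-2$. For $w\in\mathbb R^q$, let $\|w\|_*$ be the sum of its $t-1$ largest entries in absolute value.

*Step 1.* With probability converging to 1,
$$\|\alpha'w\|_\infty\ge\|w\|_*\qquad\text{for all }w.\tag{10}$$
Given $w$, let $H$ index its $t-1$ largest entries. It suffices to find a column $a$ with $a_h=\operatorname{sgn}(w_h)$ on $H$ and $\sum_{h\notin H}a_hw_h\ge0$, where the sign of zero is taken to be 1. By symmetry, a random column has this property with probability at least $2^{-t}q^{1-t}$.

There are at most $(2q)^r$ possible columns. By Sauer's lemma, half-spaces through the origin of $\mathbb R^q$ cut out at most $((2q)^r+1)^q$ subsets of them. There are at most $(2q)^{t-1}$ choices of $H$ and its signs. So (10) fails with probability at most $\exp(Cq\log q-2^{-t}q^{1+\epsilon})\to0$.

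*Step 2.* With probability converging to 1, at least $2^{-r-1}p$ columns have only positive loadings. Represent each by an edge between its first $t$ rows and its next $t$ rows. This bipartite multigraph has at most $2q^t$ vertices and average degree at least $cq^\epsilon$. Passing to a subgraph of large minimum degree and growing a ball gives a cycle of even length $\ell\le k_0$, possibly a pair of parallel edges.

Let $s\in\{0,\pm1\}^p$ alternate in sign along the cycle and vanish elsewhere. Put $\beta_0=b_0s$ and $y=\alpha s$. The first $2t$ entries of the columns cancel around the cycle, and half of the signs are positive. Therefore $\|y\|_1\le(t-2)\ell$ and $\|y\|_\infty\le\ell/2$. For every $w$,
$$w'y\le\|w\|_*\max\Big\{\|y\|_\infty,\frac{\|y\|_1}{t-1}\Big\}\le\frac{t-2}{t-1}\,\ell\,\|w\|_* .\tag{11}$$

*Step 3.* Since $n\ge q$ and $p\le q^r$, we have $\psi_n\to0$. Work on $\mathcal E$, and suppose that a LASSO solution has the signs of $s$ on the cycle. Its optimality conditions say that $w=Z'(Y-\hat D\hat\beta)/\lambda_n$ satisfies $\|\hat\alpha'w\|_\infty\le1$ and $w'\hat\alpha s=\ell$.

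By (10), $\|w\|_*\le1+C\psi_n\|w\|_\infty$, so $\|w\|_*\le1+o(1)$. Then (11) gives
$$\ell=w'\hat\alpha s\le w'y+C\psi_n\ell\|w\|_\infty\le\Big(\frac{t-2}{t-1}+o(1)\Big)\ell,$$
a contradiction. Hence $\hat\beta_js_j\le0$ for some $j$ on the cycle, and $|\hat\beta_j-\beta_{0j}|\ge b_0$. ∎
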